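# A Short Proof of the Second-Order Cost Expansion for Hybrid Autonomous Systems with State Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Xu and Antsaklis that expands the cost of a hybrid autonomous system with state jumps to second order in the switching instants, for a prespecified sequence of subsystems. We keep their smoothness assumptions: the vector fields and the running cost are $C^1$, and the jump maps, jump costs and terminal cost are $C^2$. We also suppose that the Hessians of the value functions appearing in their formulas exist at the nominal states, and an example shows that this cannot be omitted. The shift of each switching instant is absorbed into the corresponding jump map. The change of cost then telescopes into a sum of integrals, and one linearization of the integrand yields all the coefficients. The argument covers any number of switchings, including coincident ones, with no case distinctions.

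## 1 Introduction

A hybrid autonomous system with state jumps follows one differential equation for a while, resets its state, and continues with another. Once the order of the equations is fixed, the cost of a trajectory depends only on the switching instants. Minimizing it by Newton's method calls for its first and second derivatives.

Xu and Antsaklis [11, Theorem 3.1] obtained these derivatives for nonlinear subsystems, nonlinear jumps and jump costs. Their proof expands the perturbed state and the value function to second order. The mixed derivatives for two switchings take three lemmas and four sign cases, and the general case is obtained by analogy. Later work has mostly used adjoint equations. For systems without jumps, the gradient is derived in [3] and the Hessian in [2, 5]. Second-order variations of the state and a second-order adjoint are the standard tools here; see [8], which works with $C^2$ data. An adjoint treatment of impulsive systems is given in [7]. Compact formulas for linear or linearized subsystems with quadratic cost and no jumps are given in [10].

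In this paper we prove the theorem of [11] by linearizing one product of three factors. The smoothness assumptions are those of [11], together with the existence of the Hessians that occur in the statement (Assumptions 2.1 and 2.2). The formulas are due to [11]; only the proof is offered as new.

The two devices we use have precedents. The first is to refer a perturbed trajectory back to the nominal instants by means of flows. This is close to the pull-back method for bang-bang extremals [1, 9], and the map (3.1) below, without a jump, appears for Hamiltonian flows in [9, eq. (4.1)]. To first order, a jump at a perturbed time is also replaced by a jump at the nominal time in [12]. The second device is to telescope a difference of costs through the nominal value functions, as in the performance difference lemma of reinforcement learning [6].

Combining the two has the following advantages over the derivations cited above. First, the state is differentiated only once, and no adjoint equation or partial differential equation for the value function is needed. Second, the gradient and the diagonal and mixed second-order coefficients come from the same calculation, for any number of switchings and any signs of the perturbations. Third, second derivatives of the vector fields are never used.

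Section 2 fixes the problem and the notation. Section 3 derives the expansion and records it as Theorem 3.1. Section 4 gives two examples, and Section 5 concludes.

## 2 Problem Formulation

Fix $t_0\le t_f$, $x_0\in\mathbb R^n$ and $K\ge1$. Put $t_{K+1}=t_f$ and
$$T=\{\hat t=(t_1,\dots,t_K): t_0\le t_1\le\dots\le t_K\le t_f\}.$$
For $\hat t\in T$, the state starts at $x(t_0)=x_0$ and satisfies
$$\dot x=f_k(x)\ \text{ between } t_{k-1}\text{ and }t_k\quad(1\le k\le K+1),\qquad x^{k+}=\gamma^k(x^{k-})\quad(1\le k\le K).$$
Here $x^{k-}$ and $x^{k+}$ are the states just before and just after the $k$-th jump. Jumps at equal instants are performed in the order of their indices. The cost is
$$J(\hat t)=\psi\big(x(t_f)\big)+\int_{t_0}^{t_f}L(x)\,dt+\sum_{k=1}^K\psi^k(x^{k-}).$$

We fix a nominal $\hat t\in T$ whose trajectory exists on all of $[t_0,t_f]$. The *value function* $V_k(x)$ is the cost incurred after the $k$-th jump when the state just after that jump is $x$ and all instants are nominal. In the notation of [11], $V_k(x)=J^k(x,t_k,\dots,t_K)$.

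**Assumption 2.1** The functions $f_k$ and $L$ are $C^1$. The functions $\gamma^k$, $\psi^k$ and $\psi$ are $C^2$. □

Under this assumption $V_k$ is $C^1$ near $x^{k+}$. We write $J_x^{k+}$ for its gradient at $x^{k+}$. All gradients are row vectors.

**Assumption 2.2** For each $k$, the gradient of $V_k$ is differentiable at the point $x^{k+}$. Its derivative there, a symmetric matrix, is denoted by $J_{xx}^{k+}$. □

**Remark 2.1** Assumption 2.1 is the standing hypothesis of [11]. Assumption 2.2 is tacit there, since it only says that the matrices $J_{xx}^{k+}$ in the theorem exist. It holds automatically if the $f_k$ and $L$ are $C^2$, but it does not follow from Assumption 2.1 (Example 4.2). □

As in [11], a superscript $k-$ or $k+$ denotes evaluation at $x^{k-}$ or $x^{k+}$, using the vector field active on that side. For instance, $f^{k-}=f_k(x^{k-})$, $f^{k+}=f_{k+1}(x^{k+})$, $L_x^{k+}=L_x(x^{k+})$ and $\gamma_x^{k-}=\gamma^k_x(x^{k-})$.

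Let $A(t_{k+1}^-,t_k^+)$ be the transition matrix of $\dot y=\frac{\partial f_{k+1}}{\partial x}(x(t))\,y$ along the nominal arc from $t_k$ to $t_{k+1}$. For $k<l$ put
$$H(t_l^-,t_k^+)=A(t_l^-,t_{l-1}^+)\,\gamma_x^{(l-1)-}A(t_{l-1}^-,t_{l-2}^+)\cdots\gamma_x^{(k+1)-}A(t_{k+1}^-,t_k^+).\tag{2.1}$$

**Problem 2.1** *Expand $J(\hat t+h)$ to second order in $h=(h_1,\dots,h_K)$, where $\hat t+h\in T$.* □

## 3 Expansion of the Cost Function

The only outside result we need is the classical theorem on differentiable dependence [4, Chapter V]. The flow $\varphi^s(x)$ of a $C^1$ vector field $f$ is defined and $C^1$ on an open set of pairs $(s,x)$ containing $\{0\}\times\mathbb R^n$. It satisfies $\varphi^r\circ\varphi^s=\varphi^{r+s}$ wherever the left side is defined. Its Jacobian in $x$ satisfies
$$\partial_sD\varphi^s(x)=f_x(\varphi^s(x))\,D\varphi^s(x),\qquad D\varphi^0(x)=I.$$
We use two immediate consequences.

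**Lemma 3.1** *For the flow of a $C^1$ vector field $f$:*

*(a) $f(\varphi^s(x))=D\varphi^s(x)f(x)$;*

*(b) $D\varphi^s(x)=I+sf_x(\bar x)+o(|s|)$ as $(s,x)\to(0,\bar x)$.*

**Proof:** See Appendix A. □

Let $\varphi_k^s$ be the flow of $f_k$. All maps below are considered near their nominal arguments, where they are defined because the domains of flows are open.

In Sections 3.1 and 3.2 we assume that **there is only a terminal cost**, that is, $L=0$ and $\psi^k=0$ for all $k$. Section 3.3 removes this restriction.

### 3.1 Moving One Switching

Define the *shifted jump map*
$$\Gamma_k(s,y)=\varphi_{k+1}^{-s}\Big(\gamma^k\big(\varphi_k^s(y)\big)\Big).\tag{3.1}$$
It continues subsystem $k$ for a time $s$, jumps, and returns to the nominal instant along subsystem $k+1$. The time $s$ may have either sign. The map $\Gamma_k$ is $C^1$, and $\Gamma_k(0,\cdot)=\gamma^k$.

Introduce the $C^1$ function
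$$w_k(x)=\gamma_x^k(x)f_k(x)-f_{k+1}\big(\gamma^k(x)\big),$$
and write $z=\varphi_k^s(y)$. The chain rule and Lemma 3.1(a) give
$$\partial_s\Gamma_k(s,y)=D\varphi_{k+1}^{-s}\big(\gamma^k(z)\big)\,w_k(z).\tag{3.2}$$
Hence the rate at which the shift changes the remaining cost is a product of three continuous factors:
$$G_k(s,y):=\partial_sV_k\big(\Gamma_k(s,y)\big)=(V_k)_x\big(\Gamma_k(s,y)\big)\cdot D\varphi_{k+1}^{-s}\big(\gamma^k(z)\big)\cdot w_k(z).$$

We linearize this product at $(0,x^{k-})$. Put $y=x^{k-}+\delta$ and $\rho=|s|+|\delta|$. Then $z=x^{k-}+\delta+sf^{k-}+o(\rho)$, and by (3.2), $\Gamma_k(s,y)=x^{k+}+\gamma_x^{k-}\delta+sw^{k-}+o(\rho)$. By Assumption 2.2, Lemma 3.1(b) and the differentiability of $w_k$, respectively, the three factors are
$$\begin{aligned}
(V_k)_x\big(\Gamma_k(s,y)\big)&=J_x^{k+}+(\gamma_x^{k-}\delta+sw^{k-})^TJ_{xx}^{k+}+o(\rho),\\
D\varphi_{k+1}^{-s}\big(\gamma^k(z)\big)&=I-sf_x^{k+}+o(\rho),\\
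w_k(z)&=w^{k-}+w_x^{k-}(\delta+sf^{k-})+o(\rho).
\end{aligned}$$
Multiplying them gives
$$G_k(s,x^{k-}+\delta)=a_k+b_ks+r_k\delta+o(\rho),\tag{3.3}$$
where
$$\begin{aligned}
a_k&=J_x^{k+}w^{k-},\\
b_k&=J_x^{k+}w_x^{k-}f^{k-}-J_x^{k+}f_x^{k+}w^{k-}+(w^{k-})^TJ_{xx}^{k+}w^{k-},\\
r_k&=J_x^{k+}w_x^{k-}+(w^{k-})^TJ_{xx}^{k+}\gamma_x^{k-}.
\end{aligned}\tag{3.4}$$

### 3.2 Moving All Switchings

Let $P_k=\varphi_k^{\,t_k-t_{k-1}}$ be the flow over the $k$-th nominal arc, and put $h_0=h_{K+1}=0$. For the instants $\hat t+h$ with $h$ small, the flow over the $k$-th arc is
$$\varphi_k^{\,(t_k+h_k)-(t_{k-1}+h_{k-1})}=\varphi_k^{h_k}\circ P_k\circ\varphi_k^{-h_{k-1}}.$$
Attach the two outer factors to the neighboring jumps. This turns each $\gamma^k$ into $\Gamma_k(h_k,\cdot)$, so that $J(\hat t+h)=\psi(y_{K+1})$, where
$$y_1=x^{1-},\qquad y_{k+1}=P_{k+1}\big(\Gamma_k(h_k,y_k)\big)\quad(1\le k\le K).\tag{3.5}$$

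Each $y_l$ is a $C^1$ function of $h_1,\dots,h_{l-1}$. At $h=0$, the $k$-th step of (3.5) has derivative $A(t_{k+1}^-,t_k^+)w^{k-}$ in $h_k$ and derivative $A(t_{k+1}^-,t_k^+)\gamma_x^{k-}$ in $y_k$. By the chain rule and (2.1),
$$y_l-x^{l-}=\sum_{k<l}H(t_l^-,t_k^+)\,w^{k-}h_k+o(|h|)\qquad(1\le l\le K).\tag{3.6}$$

Now put $U_k=V_k\circ\gamma^k$ for $k\le K$, and $U_{K+1}=\psi$. By the definition of the value functions, $V_k=U_{k+1}\circ P_{k+1}$. Therefore
$$U_{k+1}(y_{k+1})-U_k(y_k)=V_k\big(\Gamma_k(h_k,y_k)\big)-V_k\big(\Gamma_k(0,y_k)\big).$$
Since $U_1(y_1)=J(\hat t)$ and $U_{K+1}(y_{K+1})=J(\hat t+h)$, summing over $k$ gives the exact identity
$$J(\hat t+h)-J(\hat t)=\sum_{k=1}^K\int_0^{h_k}G_k(s,y_k)\,ds.\tag{3.7}$$

Insert (3.3) with $\delta=y_k-x^{k-}$. On the interval of integration $\rho=O(|h|)$, so the remainder in (3.3) is $o(|h|)$ uniformly in $s$. Integrating and using (3.6), we obtain
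$$J(\hat t+h)-J(\hat t)=\sum_ka_kh_k+\frac12\sum_kb_kh_k^2+\sum_{k<l}r_l\,H(t_l^-,t_k^+)\,w^{k-}\,h_kh_l+o(|h|^2).\tag{3.8}$$

### 3.3 Running Costs and Jump Costs

For general $L$ and $\psi^k$ we make the usual reduction to a terminal cost. Adjoin a scalar state $c$ with $c(t_0)=0$, and use the vector fields $(f_k(x),L(x))$, the jump maps $(\gamma^k(x),c+\psi^k(x))$ and the terminal cost $\psi(x)+c$. The enlarged system has the same cost $J$, and its value functions are $V_k(x)+c$. It therefore satisfies both assumptions, and (3.8) applies to it.

Mark its quantities with a bar. Then $\bar w_k=(w_k,m_k)$, where
$$m_k(x)=L(x)-L\big(\gamma^k(x)\big)+\psi_x^k(x)f_k(x).$$
Moreover, $\bar J_x^{k+}=[\,J_x^{k+}\ \ 1\,]$, $\bar J_{xx}^{k+}=\operatorname{diag}(J_{xx}^{k+},0)$, and
$$\bar w_x^{k-}=\begin{bmatrix}w_x^{k-}&0\\ m_x^{k-}&0\end{bmatrix},\quad
\bar f_x^{k+}=\begin{bmatrix}f_x^{k+}&0\\ L_x^{k+}&0\end{bmatrix},\quad
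\bar\gamma_x^{k-}=\begin{bmatrix}\gamma_x^{k-}&0\\ \psi_x^{k-}&1\end{bmatrix},\quad
\bar H=\begin{bmatrix}H&0\\ *&1\end{bmatrix}.$$
Substitute these into (3.4). The last entry of $\bar r_l$ is zero, so the block $*$ drops out of $\bar r_l\bar H\bar w^{k-}$. Thus (3.8) holds for the original system with
$$\begin{aligned}
a_k&=m^{k-}+J_x^{k+}w^{k-},\\
b_k&=(m_x^{k-}+J_x^{k+}w_x^{k-})f^{k-}-(J_x^{k+}f_x^{k+}+L_x^{k+})w^{k-}+(w^{k-})^TJ_{xx}^{k+}w^{k-},\\
r_k&=m_x^{k-}+J_x^{k+}w_x^{k-}+(w^{k-})^TJ_{xx}^{k+}\gamma_x^{k-}.
\end{aligned}\tag{3.9}$$

Finally, let $\xi^{k-}$ be the matrix whose $j$-th row is $(f^{k-})^T\,\frac{\partial^2\gamma^k_{(j)}}{\partial x^2}(x^{k-})$, where $\gamma^k_{(j)}$ is the $j$-th component of $\gamma^k$. The product rule gives
$$\begin{aligned}
w_x^{k-}&=\gamma_x^{k-}f_x^{k-}+\xi^{k-}-f_x^{k+}\gamma_x^{k-},\\
m_x^{k-}&=L_x^{k-}-L_x^{k+}\gamma_x^{k-}+\psi_x^{k-}f_x^{k-}+(f^{k-})^T\psi_{xx}^{k-}.
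\end{aligned}$$
Writing out (3.8) and (3.9) with these expressions proves the following theorem.

**Theorem 3.1 (Xu and Antsaklis [11])** *Let $\hat t\in T$ have a trajectory defined on $[t_0,t_f]$, and let Assumptions 2.1 and 2.2 hold. Then, as $h\to0$ with $\hat t+h\in T$,*
$$J(\hat t+h)=J(\hat t)+\sum_{k=1}^KJ_{t_k}h_k+\frac12\sum_{k=1}^KJ_{t_kt_k}h_k^2+\sum_{1\le k<l\le K}J_{t_kt_l}h_kh_l+o(|h|^2).$$
*With $w^{k-}=\gamma_x^{k-}f^{k-}-f^{k+}$, the coefficients are*
$$\begin{aligned}
J_{t_k}={}&L^{k-}-L^{k+}+\psi_x^{k-}f^{k-}+J_x^{k+}w^{k-},\\[4pt]
J_{t_kt_k}={}&(L_x^{k-}-L_x^{k+}\gamma_x^{k-})f^{k-}+\psi_x^{k-}f_x^{k-}f^{k-}+(f^{k-})^T\psi_{xx}^{k-}f^{k-}\\
&+J_x^{k+}(\gamma_x^{k-}f_x^{k-}+\xi^{k-}-f_x^{k+}\gamma_x^{k-})f^{k-}\\
&-(J_x^{k+}f_x^{k+}+L_x^{k+})w^{k-}+(w^{k-})^TJ_{xx}^{k+}w^{k-},\\[4pt]
J_{t_kt_l}={}&\Big(L_x^{l-}-L_x^{l+}\gamma_x^{l-}+\psi_x^{l-}f_x^{l-}+(f^{l-})^T\psi_{xx}^{l-}+J_x^{l+}(\gamma_x^{l-}f_x^{l-}+\xi^{l-}-f_x^{l+}\gamma_x^{l-})\\
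&\quad+(w^{l-})^TJ_{xx}^{l+}\gamma_x^{l-}\Big)H(t_l^-,t_k^+)\,w^{k-}\qquad(k<l).
\end{aligned}$$
□

**Remark 3.1** These are formulas (3.50)–(3.53) of [11]. Our $\xi^{k-}$ is the matrix defined in (3.14) and (3.41) there. The first derivatives printed in (3.56) of [11] are a misprint for second derivatives. □

**Remark 3.2** The proof never uses that an arc has positive length. Coincident instants and the cases $t_1=t_0$ and $t_K=t_f$ are therefore included. □

**Remark 3.3** If the $f_k$ and $L$ are $C^2$, then (3.5), applied to the enlarged system, defines a $C^2$ extension of $J$ to a full neighborhood of $\hat t$. The coefficients in Theorem 3.1 are then its first and second partial derivatives. □

## 4 Examples

The first example checks the formulas at coincident instants. The second concerns the smoothness assumptions.

**Example 4.1** Let $n=1$, $K=2$, $f_1=f_2=1$, $f_3=0$ and $\gamma^1(x)=\gamma^2(x)=x^2$. Take only the terminal cost $\psi(x)=x$, with $x_0=0$, $t_0=0$ and $t_f=2$. Then $J=(t_1^2+t_2-t_1)^2$, so at $t_1=t_2=1$,
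$$J(1+h_1,1+h_2)=1+2h_1+2h_2+3h_1^2+2h_1h_2+h_2^2+O(|h|^3).$$
On the other hand, $x^{k\pm}=1$, $V_1(x)=x^2$, $V_2(x)=x$, $w_1(x)=2x-1$, $w_2(x)=2x$ and $H=1$. Formulas (3.4) give $a_1=a_2=2$, $b_1=6$, $b_2=2$ and $r_2Hw^{1-}=2$, in agreement with the direct expansion. □

**Example 4.2** Let $n=K=1$, $f_1=1$, $f_2=0$, $\gamma^1(x)=x$ and $\psi=\psi^1=0$. Take $x_0=-1$, $t_0=0$, $t_1=1$ and $t_f=2$. Then $x^{1+}=0$, $V_1=L$ and
$$J(1+h)=\int_{-1}^hL(x)\,dx+(1-h)L(h).$$

For $L(x)=|x|^{3/2}$, Assumption 2.1 holds, but $J(1+h)-J(1)=|h|^{3/2}+O(|h|^{5/2})$. No second-order expansion exists, so Assumption 2.2 cannot be dropped.

For $L(x)=x^4\sin(1/x)$ with $L(0)=0$, both assumptions hold and Theorem 3.1 applies. Here $J'(1+h)=(1-h)L'(h)$, so $J''$ is discontinuous at $t_1=1$. The proof thus also covers costs that are not $C^2$. □

## 5 Conclusion

We have proved the expansion of Xu and Antsaklis under their smoothness assumptions, whenever the Hessians in their formulas exist. Absorbing the time shifts into the jump maps gives the exact identity (3.7), and the theorem follows by linearizing its integrand. The constant term of the integrand gives the gradient, its dependence on the shift gives the diagonal second-order coefficients, and its dependence on the incoming state gives the mixed ones.

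## Appendix A: Proof for Section 3

PROOF OF LEMMA 3.1: For (a), differentiate $\varphi^r(\varphi^s(x))=\varphi^s(\varphi^r(x))$ with respect to $r$ at $r=0$. For (b), the variational equation gives
$$D\varphi^s(x)-I=\int_0^sf_x(\varphi^r(x))\,D\varphi^r(x)\,dr.$$
The integrand is continuous in $(r,x)$ and equals $f_x(\bar x)$ at $(0,\bar x)$. □
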